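# Classical maximizers of the first eigenvalue in topology optimization with holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the homogenized maximization problem for the first eigenvalue of a two-phase membrane when the weak phase is replaced by genuine holes. For every bounded Lipschitz domain and every prescribed volume, we prove that the relaxed problem has a unique maximizer, and that this maximizer is a classical $0$-$1$ design. The optimal hole is the contact set of an obstacle problem, and it satisfies a stability estimate with the sharp exponent $3$. In a convex domain, the optimal hole is convex with analytic boundary, and no other smooth connected shape is stationary. In contrast, no classical maximizer exists if the holes are filled with a softer material of positive stiffness and positive density. We also find the exact order of the error caused by this filling.

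**Keywords:** topology optimization, eigenvalue optimization, homogenization method, Neumann free boundary, obstacle problem

## 1 Introduction

Topology optimization distributes a given amount of material in a design domain $\Omega$ and leaves the rest empty. Since optimizing sequences tend to develop microstructure, the characteristic function of the material is usually relaxed to a density $\theta$ with values in $[0,1]$ [1]. The holes are also usually filled with a weak material, which keeps the state equation elliptic. In this paper, we show that for the first eigenvalue of a membrane the relaxation is needed only because of this filling.

We consider the homogenized conductivity problem of Cox and Lipton [2], with the constants of the strong material normalized to one:

$$
\begin{aligned}
&\max_{\theta\in L^\infty(\Omega)} && \lambda_1(\theta)=\inf_{v\in H^1_0(\Omega)}\frac{\int_\Omega (c_1+(1-c_1)\theta)|\nabla v|^2dx}{\int_\Omega(\rho_1+(1-\rho_1)\theta)v^2dx}\\
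&\ \ \text{s.t.} && 0\le\theta\le1\ \text{ a.e.},\qquad \int_\Omega\theta\,dx=\gamma .
\end{aligned}
\tag{1}
$$

The infimum is taken over those $v$ for which the denominator is positive.

For $0<c_1,\rho_1<1$, Nishioka [3] proved that $\lambda_1$ is pseudo-concave, so that the stationary points of (1) are its global maximizers. It is noted in [3, Section 3.1] that the ideal model of topology optimization is $c_1=\rho_1=0$, but this case is set aside because ellipticity is lost. We ask what the maximizers are in this case, and in particular whether they contain gray-scale. Classical maximizers are known to exist when only the mass density varies ($c_1=1$) [4, 5], and known not to exist when only the conductivity varies ($\rho_1=1$) [6]. Since holes give the largest contrast in conductivity, one may expect gray-scale.

For classical designs, the case $c_1=\rho_1=0$ asks for the best free (Neumann) holes in a membrane fixed along $\partial\Omega$. If $\Omega$ is a ball, the concentric hole is optimal, by Payne and Weinberger [7] in the plane and by Anoop and Ashok Kumar [8] in higher dimensions. Later work in this direction compares perforated domains with spherical shells [9–11], and does not determine the best hole in a given domain. For the related pure Neumann problem, degenerate densities were used in [12, 13]; see [13] for the difficulties of proving that optimal sets exist. To our knowledge, even the existence of an optimal hole was unknown for a general $\Omega$.

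Our main result (Theorem 3) is that, whenever $\rho_1=0$, Problem (1) has the unique maximizer $\chi_{\{u<1\}}$, where

$$
-\Delta u=\Lambda\chi_{\{u<1\}}u,\quad 0<u\le 1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\tag{2}
$$

and $\Lambda$ is determined by $|\{u<1\}|=\gamma$. The optimal value is $\Lambda$. No constraint on the perimeter or on the number of holes is needed. We also prove a stability estimate with the sharp exponent (Theorem 4).

Equation (2) itself is known as a limit of logistic equations [14, 15]. What we add is its identification with the optimal hole problem. The proof uses one test function for all designs. This follows Weinberger [16], who extended a radial profile by a constant (see also [10, 12]). Here the obstacle problem provides such a function without any symmetry.

We give two applications. The first is a counterpart of the global optimality result of [3] for boundary variations: in a convex domain, every smooth stationary shape is the global maximizer (Theorem 6). The second concerns the weak material. For $0<c_1<1$ and $\rho_1>0$, no maximizer is classical (Theorem 7), which extends the result of [6] to unequal densities. Nevertheless, the maximizers converge strongly to the classical design as $\rho_1\to0$, and the error in the optimal value is exactly of order $\rho_1$, uniformly in $c_1$ (Theorem 9).

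Section 2 solves the problem with holes. Section 3 treats stationary shapes and weak materials, and Section 4 concludes.

### Notation

- $\mathrm{ad}^*_\gamma$ is the feasible set of (1). A design in $\mathrm{ad}^*_\gamma$ is *classical* if it takes only the values $0$ and $1$. Designs that agree a.e. are identified.
- $c(\theta):=c_1+(1-c_1)\theta$ and $\rho(\theta):=\rho_1+(1-\rho_1)\theta$.
- $\chi_E$ and $|E|$ are the characteristic function and the measure of a set $E$, and $t_+:=\max\{t,0\}$.
- $\lambda_G$ is the first Dirichlet eigenvalue of $-\Delta$ on a bounded open set $G$.
- $\mathcal B(x,r)$ is the open ball with center $x$ and radius $r$.
- Integrals are over $\Omega$ unless indicated, and we often omit $dx$. The constant $C$ may change from line to line.

## 2 The classical maximizer of the first eigenvalue

The following assumption is in force throughout.

**Assumption 1.** The set $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, open and connected, with Lipschitz boundary. Moreover, $0<\gamma<|\Omega|$ and $c_1,\rho_1\in[0,1]$.

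### 2.1 Preliminary results on an obstacle problem

Let $\mathcal U:=\{v\in H^1_0(\Omega)\mid 0\le v\le1\}$. For $\Lambda>0$, we set

$$
J_\Lambda(v):=\int\Big(\frac{|\nabla v|^2}{\Lambda}+1-v^2\Big),\qquad M(\Lambda):=\min_{v\in\mathcal U}J_\Lambda(v).
$$

The minimum is attained by the direct method, and $M(\Lambda)=|\Omega|$ for $\Lambda\le\lambda_\Omega$. The basic theory of (2) is known (cf. [14, 15]). We give a proof because we need the relation between $M$ and the volume.

**Proposition 1 (properties of the obstacle problem).** *Let $\Lambda>\lambda_\Omega$.*

1. *$J_\Lambda$ has a unique minimizer $u_\Lambda$ in $\mathcal U$. It belongs to $C(\overline\Omega)\cap W^{2,p}_{\rm loc}(\Omega)$ for every $p<\infty$, solves (2), and satisfies $|\{u_\Lambda<1\}|=M(\Lambda)$.*
2. *If $\Lambda<\Lambda'$, then $u_\Lambda\le u_{\Lambda'}$.*
3. *$M$ is a decreasing bijection from $(\lambda_\Omega,\infty)$ onto $(0,|\Omega|)$, and its inverse is locally Lipschitz continuous.*

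*Proof.* (1) Let $u$ be a minimizer. A small multiple of the first Dirichlet eigenfunction shows that $M(\Lambda)<|\Omega|$, so $u\neq0$.

Take $0\le\varphi\in C_c^\infty(\Omega)$ and a small $t>0$. Comparing $u$ with $|u-t\varphi|\in\mathcal U$ gives $-\Delta u\le\Lambda u$. Comparing $u$ with $\min\{u+t\varphi,1\}\ge u$ gives $\int|\nabla u|^2\le\int|\nabla(u+t\varphi)|^2$, and hence $-\Delta u\ge0$. Thus $\Delta u$ is bounded, which yields the stated regularity, and $u>0$ by the strong maximum principle.

On the open set $\omega=\{u<1\}$, variations of both signs give $-\Delta u=\Lambda u$. On $\{u=1\}$ we have $\Delta u=0$ a.e. This proves (2). Testing (2) with $u$, we obtain

$$
\int|\nabla u|^2=\Lambda\int_\omega u^2,\qquad\text{and hence}\qquad J_\Lambda(u)=|\omega|.
\tag{3}
$$

In particular, $|\{u=1\}|>0$.

For uniqueness, we use the convexity of the Dirichlet integral in $v^2$ [17]. If $z$ is another minimizer, then

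$$
J_\Lambda\Big(\sqrt{\tfrac{u^2+z^2}{2}}\Big)=M(\Lambda)-\frac1{2\Lambda}\int\frac{|u\nabla z-z\nabla u|^2}{u^2+z^2}.
$$

Hence $z/u$ is constant. Both functions have maximum $1$, so $z=u$.

(2) Write $u=u_\Lambda$ and $z=u_{\Lambda'}$. Then

$$
\Lambda J_\Lambda(\min\{u,z\})+\Lambda'J_{\Lambda'}(\max\{u,z\})=\Lambda M(\Lambda)+\Lambda'M(\Lambda')-(\Lambda'-\Lambda)\int(u^2-z^2)_+ .
$$

By minimality, the last integral vanishes.

(3) The function $s\mapsto M(1/s)$ is a minimum of affine functions, so it is concave and continuous on $(0,\infty)$. It equals $|\Omega|$ at $s=1/\lambda_\Omega$. It tends to $0$ as $s\downarrow0$, since $\inf_{v\in\mathcal U}\int(1-v^2)=0$. It is strictly increasing on $(0,1/\lambda_\Omega)$, since the minimizers are nonzero there. Its inverse is therefore convex, and hence locally Lipschitz continuous. ∎

**Definition 2 (obstacle design).** Let $\Lambda(\gamma)$ be the solution of $M(\Lambda)=\gamma$. We set

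$$
\omega_\gamma:=\{x\in\Omega\mid u_{\Lambda(\gamma)}(x)<1\},\qquad K_\gamma:=\Omega\setminus\omega_\gamma .
$$

From now on, we abbreviate $\Lambda(\gamma)$, $u_{\Lambda(\gamma)}$, $\omega_\gamma$, $K_\gamma$ to $\Lambda$, $u$, $\omega$, $K$. Thus $|\omega|=\gamma$, and $K$ is a compact subset of $\Omega$.

The boundary of $K$ may have singular points, so we use a definition of the mixed eigenvalue that requires no extension of functions into the hole. For an open set $G\subseteq\Omega$, let

$$
\mu(G):=\inf\left\{\frac{\int_G|\nabla v|^2}{\int_Gv^2}\ \middle|\ v\in H^1(G)\setminus\{0\},\ v=0\text{ near }\partial\Omega\right\}.
$$

This corresponds to the Dirichlet condition on $\partial\Omega$ and the Neumann condition on $\Omega\cap\partial G$. Since $C_c^\infty(\Omega)$ is dense in $H^1_0(\Omega)$ and $c(\chi_G)\ge\chi_G$, we have

$$
\mu(G)\le\lambda_1(\chi_G)\qquad\text{if }\rho_1=0.
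\tag{4}
$$

**Proposition 2 (lower bound for the obstacle design).** *We have $\mu(\omega)\ge\Lambda$.*

*Proof.* Let $v\in H^1(\omega)$ vanish near $\partial\Omega$. By truncation, we may assume that $v$ is bounded. For $\delta>0$, set $\eta_\delta:=\min\{1,((1-u)/\delta-1)_+\}$. Then $\eta_\delta v^2/u$ is an $H^1$ function with compact support in $\omega$. Testing (2) with it gives

$$
\Lambda\int_\omega\eta_\delta v^2=\int_\omega\eta_\delta\Big(|\nabla v|^2-\Big|\nabla v-\frac vu\nabla u\Big|^2\Big)+\int_\omega\frac{v^2}{u}\nabla u\cdot\nabla\eta_\delta .
$$

The last term is nonpositive, because $\eta_\delta$ is a nonincreasing function of $u$. Hence $\Lambda\int_\omega\eta_\delta v^2\le\int_\omega|\nabla v|^2$, and we let $\delta\downarrow0$. ∎

### 2.2 Main theoretical results

We now use $u$ as a test function for an arbitrary design.

**Theorem 3 (unique classical maximizer).** *Every $\theta\in\mathrm{ad}^*_\gamma$ satisfies*

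$$
|\Omega|\Big(1-\frac{\lambda_1(\theta)}{\Lambda}\Big)\ \ge\ (1-\rho_1)\int(1-\theta)(1-u^2)+\rho_1(|\Omega|-\gamma).
\tag{5}
$$

*If $\rho_1=0$, then for every $c_1\in[0,1]$ the classical design $\chi_\omega$ is the unique maximizer of (1), and*

$$
\lambda_1(\chi_\omega)=\mu(\omega)=\Lambda .
$$

*Moreover, up to null sets, $\omega$ is the unique maximizer of $\mu$ among the open subsets of $\Omega$ of measure $\gamma$.*

*Proof.* Let $R\ge0$ denote the right-hand side of (5), and let $m:=\int\rho(\theta)u^2\in(0,|\Omega|]$. We have $\int\rho(\theta)=\gamma+\rho_1(|\Omega|-\gamma)$ and $1-\rho(\theta)=(1-\rho_1)(1-\theta)$. Therefore

$$
m=\int\rho(\theta)-\int\rho(\theta)(1-u^2)=\gamma-\int(1-u^2)+R=\frac1\Lambda\int|\nabla u|^2+R,
$$

where the last equality is $J_\Lambda(u)=\gamma$. Since $c(\theta)\le1$, it follows that

$$
\lambda_1(\theta)\le\frac1m\int|\nabla u|^2=\Lambda\Big(1-\frac Rm\Big)\le\Lambda\Big(1-\frac R{|\Omega|}\Big).
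$$

This is (5).

Let $\rho_1=0$. By Proposition 2, (4) and (5), we have $\Lambda\le\mu(\omega)\le\lambda_1(\chi_\omega)\le\Lambda$, and $\chi_\omega$ is a maximizer. If $\lambda_1(\theta)=\Lambda$, then (5) forces $\theta=1$ a.e. in $\omega$, and the volume constraint gives $\theta=\chi_\omega$. The last assertion follows from (4). ∎

**Remark 1 (regularity).** The function $1-u\ge0$ solves the classical obstacle problem $\Delta(1-u)=f\chi_{\{1-u>0\}}$, where $f=\Lambda u$ is positive and locally $C^{1,\alpha}$. Consider a point of $\partial K$ at which $K$ has positive lower Lebesgue density. By Caffarelli's theorem [18, 19], $\partial K$ is a $C^1$ hypersurface near this point, and $u$ is $C^2$ up to it from the side of $\omega$. Since the equation $-\Delta u=\Lambda u$ is analytic, this hypersurface is analytic by Kinderlehrer and Nirenberg [20].

**Remark 2 (dependence on the data).** By Proposition 1, the optimal holes are nested: $K_{\gamma'}\subseteq K_\gamma$ for $\gamma<\gamma'$. If $\Omega$ is a ball, then $u$ is radial by uniqueness and radially nonincreasing by superharmonicity. Thus $K$ is a concentric ball, in agreement with [7, 8]. Also, the symmetric decreasing rearrangement does not increase $J_\Lambda$. Hence, among design domains of a given measure, the ball has the smallest optimal value $\Lambda(\gamma)$.

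We next quantify the uniqueness.

**Theorem 4 (sharp stability).** *There is a constant $C=C(\Omega,\gamma)$ such that, for $c_1\in[0,1]$ and $\rho_1\in[0,1/2]$,*

$$
\|\theta-\chi_\omega\|_{L^1(\Omega)}^3\le C\,(\Lambda-\lambda_1(\theta))\qquad\text{for all }\theta\in\mathrm{ad}^*_\gamma .
\tag{6}
$$

*If $\Omega$ is a ball and $c_1=\rho_1=0$, the exponent $3$ cannot be replaced by a smaller one.*

*Proof.* We first show that

$$
|\{0<1-u<s^2\}|\le Cs\qquad\text{for all }s>0,
\tag{7}
$$

by adapting Caffarelli's measure estimate [19]. It suffices to consider small $s$.

Let $F:=\{u\ge1/2\}$, and choose $0\le\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $F$. The function $z:=\partial_iu$ belongs to $C(\Omega)\cap H^1_{\rm loc}(\Omega)$, vanishes on $K$, and solves $-\Delta z=\Lambda z$ in $\omega$. Put $z_s:=\max\{-s,\min\{z,s\}\}$. Then $\eta z_s$ is continuous and vanishes on $\partial\omega$, so it is an admissible test function in $\omega$. We obtain

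$$
\int_{\omega\cap\{|z|<s\}}\eta|\nabla z|^2=\int_\omega z_s\,(\Lambda\eta z-\nabla z\cdot\nabla\eta)\le Cs .
$$

Summing over $i$ and using $|\Delta u|\ge\Lambda/2$ on $\omega\cap F$, we find $|\omega\cap F\cap\{|\nabla u|<s\}|\le Cs$.

Now suppose that $1-u(x)<s^2$. For small $s$ we have $x\in F$ and $\mathcal B(x,s)\subset\Omega$. Let $g\ge0$ be the harmonic function in this ball with boundary values $1-u$. Since $|\Delta u|\le\Lambda$, Green's representation gives $g(x)\le Cs^2$ and $|\nabla(1-u-g)(x)|\le Cs$. Also, $|\nabla g(x)|\le Ng(x)/s$ because $g\ge0$. Hence $|\nabla u(x)|\le Cs$, and (7) follows.

Set $I:=\int(1-\theta)(1-u^2)$. The volume constraint and (7) give

$$
\tfrac12\|\theta-\chi_\omega\|_{L^1}=\int_\omega(1-\theta)\le Cs+s^{-2}I\qquad\text{for all }s>0 .
$$

Optimizing in $s$ yields $\|\theta-\chi_\omega\|_{L^1}^3\le CI$, and (5) gives (6).

For sharpness, let $\Omega$ be a ball centered at $0$, and let $r_0$ be the radius of $K$. For small $h>0$, put $r_\pm:=(r_0^N\pm h)^{1/N}$. Let $\theta_h$ equal $0$ for $|x|<r_-$, $1/2$ for $r_-<|x|<r_+$, and $1$ for $|x|>r_+$. Then $\theta_h\in\mathrm{ad}^*_\gamma$ and $\|\theta_h-\chi_\omega\|_{L^1}=|\mathcal B(0,1)|\,h$.

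The value $\lambda_1(\theta_h)\le\Lambda$ is attained by a radial function $v$ with $\int\theta_hv^2=1$. By the one-dimensional Sobolev inequality, $v$ is bounded on $\{|x|\ge r_-\}$ uniformly in $h$. It satisfies

$$
-\theta_h(r)r^{N-1}v'(r)=\lambda_1(\theta_h)\int_{r_-}^r\theta_h(t)v(t)\,t^{N-1}dt ,
$$

so $|v'|\le Ch$ on $(r_-,r_+)$. Consequently,

$$
\int(\chi_\omega-\theta_h)|\nabla v|^2=O(h^3),\qquad\int(\chi_\omega-\theta_h)v^2=\int(\chi_\omega-\theta_h)(v^2-v(r_0)^2)=O(h^3).
$$

Using $v$ in the Rayleigh quotient of $\chi_\omega$, we obtain $\Lambda\le\lambda_1(\theta_h)+Ch^3$. ∎

## 3 Applications: stationary shapes and weak materials

### 3.1 Problem setting for boundary variations

Methods based on boundary variations, such as the level-set method [21], move the boundary of the holes. They cannot follow a segment between two densities, so pseudo-concavity does not show that their stationary points are optimal.

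We call $G=\Omega\setminus L$ a *smooth shape* if $G$ is connected and the compact set $L\subset\Omega$ is the closure of a nonempty open set with smooth boundary. The number and the topology of the components of $L$ are arbitrary. Then $\mu(G)$ is a simple eigenvalue. Its eigenfunction $w$ is smooth up to $\partial L$ and can be taken positive on $G\cup\partial L$. If $\int_Gw^2=1$, Hadamard's formula (cf. [22, Section 2.5]) gives the derivative of $\mu$ along a vector field $V\in C_c^\infty(\Omega)^N$ as

$$
\int_{\partial L}\big(|\nabla w|^2-\mu(G)w^2\big)\,V\cdot n\,dS,
$$

where $n$ is the outer normal of $G$. Under the volume constraint, this leads to the following definition.

**Definition 3 (stationary shape).** A smooth shape $G=\Omega\setminus L$ is stationary if $|\nabla w|^2-\mu(G)w^2$ is constant on $\partial L$.

### 3.2 Global optimality in convex domains

We use the convex envelope method of Alvarez, Lasry and Lions [23]. It is essential that the next proposition does not assume $w\le1$.

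**Proposition 5 (comparison with the log-concave envelope).** *Let $\Omega$ be convex, let $L\subset\Omega$ be compact with $|L|>0$, and set $G:=\Omega\setminus L$. Suppose that $w\in H^1_0(\Omega)\cap C(\overline\Omega)\cap C^1(\Omega)$ is positive in $\Omega$, equals $1$ on $L$, and solves $-\Delta w=\lambda\chi_Gw$ in $\Omega$ for some $\lambda>0$. Let $\overline w$ be the smallest log-concave function on $\Omega$ with $\overline w\ge w$. Then*

$$
\overline w\le\big(\max_L\overline w\big)\,w\qquad\text{in }\Omega .
$$

*Proof.* **Step 1: a strict supersolution.** For $z\in H^1_0(\Omega)$ we have

$$
\int|\nabla z|^2-\lambda\int_Gz^2\ge\int w^2|\nabla(z/w)|^2 .
$$

Indeed, testing the equation with $z^2/w$ gives equality for $z\in C_c^\infty(\Omega)$, and Fatou's lemma gives the general case. If $0\ne z\in H^1_0(G)$ is extended by zero, then $z/w$ is not constant, because $|L|>0$. Hence $\lambda<\lambda_G$. There is therefore a function $\psi\in1+H^1_0(G)$ with $-\Delta\psi=\lambda\psi+1$ in $G$. It is smooth in $G$, and $\psi\ge1$ by the maximum principle.

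**Step 2: properties of the envelope.** Let $f:=-\log w$, and let $\overline f$ be its largest convex minorant. Then $\overline w=e^{-\overline f}$ is continuous in $\Omega$. The sublevel sets of $f$ are compact in $\Omega$.

Given $y\in\partial\Omega$, choose an affine function $b$ with $b(y)=0$ and $b>0$ in $\Omega$. For every $R$, we have $R-Cb\le f$ if $C$ is large, and hence $R-Cb\le\overline f$. Thus $\overline w$ tends to $0$ at $\partial\Omega$.

Fix $x\in\Omega$ and a subgradient $p$ of $\overline f$ at $x$. Set $a(y):=\overline f(x)+p\cdot(y-x)$. Then $x$ lies in the convex hull of the compact set $\{f=a\}$. Otherwise, some affine function is positive at $x$ and negative on this set. Adding a small multiple of it to $a$ would give an affine minorant of $f$ that exceeds $\overline f$ at $x$.

We can thus write $x=\sum_jt_jx_j$ as a finite convex combination, with $\overline f(x)=\sum_jt_jf(x_j)$ and $\nabla f(x_j)=p$. Set

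$$
q_j(h):=\frac{w(x_j+h)}{w(x_j)}=1-p\cdot h+o(|h|).
$$

The $q_j$ differ from each other by $o(|h|)$, so their weighted geometric and arithmetic means differ by $o(|h|^2)$. By log-concavity,

$$
\frac{\overline w(x+h)}{\overline w(x)}\ge\prod_jq_j(h)^{t_j}=\sum_jt_jq_j(h)+o(|h|^2).
$$

We average over $|h|=r$ and use $\Delta w\ge-\lambda w$. This gives

$$
\operatorname*{mean}_{|h|=r}\ \overline w(x+h)\ge\Big(1-\frac{\lambda r^2}{2N}\Big)\overline w(x)+o(r^2).
\tag{8}
$$

**Step 3: comparison.** Let $t:=\max_L\overline w$. The function $(\overline w-tw)_+/\psi$ is continuous in $G$ and tends to $0$ at $\partial G$. If it is not identically zero, it attains a maximum $s>0$ at some $x\in G$. Then $\overline w\le tw+s\psi$ in $G$, with equality at $x$. Averaging over small spheres and using (8), we obtain

$$
-\lambda\overline w(x)\le\Delta(tw+s\psi)(x)=-\lambda\overline w(x)-s,
$$

which is a contradiction. ∎

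The first part of the next theorem is in line with classical log-concavity results for semilinear equations [24]. The main point is the second part.

**Theorem 6 (global optimality of stationary shapes).** *Let $\Omega$ be convex.*

1. *The optimal hole $K$ is convex, and its boundary is analytic.*
2. *The global maximizer $\omega$ is the only stationary shape of measure $\gamma$.*

*Proof.* (1) We apply Proposition 5 with $w=u$ and $L=K$. Since $u\le1$, we have $\overline u\le1$, and hence $\overline u\le u$. Thus $u$ is log-concave and $K=\{u=1\}$ is convex. Since $|K|>0$, the set $K$ has positive density at each of its boundary points, and Remark 1 applies.

(2) By the first part, $\omega$ is a smooth shape with eigenfunction $u$. It is stationary because $u=1$ and $\nabla u=0$ on $\partial K$.

Conversely, let $G=\Omega\setminus L$ be a stationary shape with $|G|=\gamma$. Let $\lambda=\mu(G)$, and let $w$ be its positive eigenfunction. At a maximum point or a minimum point of $w|_{\partial L}$, both the tangential and the normal derivatives vanish. By stationarity, $w^2$ has the same value at these two points. Hence $w$ is constant on the whole of $\partial L$, and we rescale it so that this constant is $1$.

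On $\partial L$ we now have $\nabla w=0$ and $\partial_n^2w=\Delta w=-\lambda$. Therefore

$$
w<1\quad\text{at all points of $G$ sufficiently close to $L$.}
\tag{9}
$$

After extension by $1$ on $L$, the function $w$ satisfies the hypotheses of Proposition 5.

We claim that $w\le1$. Let $t=\max_L\overline w$ be attained at $x\in L$. Since $\overline w\le tw$ and $\nabla w(x)=0$, we have $\log\overline w(y)\le\log\overline w(x)+o(|y-x|)$. By concavity, $x$ is a global maximum point of $\overline w$. Hence $t=\max\overline w=\max w$.

Suppose that $t>1$, and choose $y\in G$ with $w(y)=t$. By log-concavity, $\overline w=t$ on the segment $[x,y]$. The inequality $\overline w\le tw$ then gives $w\ge1$ on this segment. The segment starts in $L$ and ends outside $L$, which contradicts (9).

Thus $w\in\mathcal U$. The computation (3) gives $J_\lambda(w)=|G|=\gamma$. Hence $M(\lambda)\le\gamma$, that is, $\lambda\ge\Lambda$. By Theorem 3, $L$ and $K$ agree up to a null set. Both are the closures of their interiors, so $L=K$. ∎

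### 3.3 Non-existence of classical maximizers with a weak material

In Theorem 3, no flux crosses the interface between the two phases. We show that this is a necessary condition for any classical maximizer when $0<c_1<1$, and that it cannot hold if the weak material has mass. The strategy of combining $H^2$ regularity with the optimality conditions is that of Casado-Díaz [6], who treated $\rho_1=1$.

**Theorem 7 (non-existence of classical maximizers).** *If $0<c_1<1$ and $0<\rho_1\le1$, then no maximizer of (1) is classical.*

*Proof.* Suppose that $\chi$ is a classical maximizer. Write $c=c(\chi)$, $\rho=\rho(\chi)$ and $\lambda=\lambda_1(\chi)$. This eigenvalue is simple. Let $w$ be its positive, bounded eigenfunction with $\int\rho w^2=1$. The gradient of $\lambda_1$ at $\chi$ is

$$
\Phi=(1-c_1)|\nabla w|^2-\lambda(1-\rho_1)w^2
$$

(see [3, Proposition 2 and Section 4.1]). Thus $\int\Phi(\theta-\chi)\le0$ for all $\theta\in\mathrm{ad}^*_\gamma$. By exchanging subsets of equal measure between the two phases, we find $\ell\in\mathbb R$ such that

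$$
\Phi\ge\ell\ \text{ a.e. on }\{\chi=1\},\qquad\Phi\le\ell\ \text{ a.e. on }\{\chi=0\}.
\tag{10}
$$

**Step 1: $w\in H^2_{\rm loc}(\Omega)$.** For a unit vector $e$ and small $h>0$, let $Df(x):=(f(x+he)-f(x))/h$. Its adjoint $D^*$ satisfies $\|D^*f\|_{L^p}\le\|\nabla f\|_{L^p}$ for compactly supported $f$. Fix $\eta\in C_c^\infty(\Omega)$, and set $X:=\|\eta D\nabla w\|_{L^2}$. The constants below do not depend on $h$.

Testing the eigenvalue equation with $D^*(\eta^2Dw)$ gives

$$
\int\eta^2D(c\nabla w)\cdot D\nabla w=\lambda\int\rho w\,D^*(\eta^2Dw)-\int c\nabla w\cdot D^*(2\eta\,Dw\,\nabla\eta)\le C(1+X).
$$

By (10), we have $D\chi\,D\Phi\ge0$. Therefore

$$
\begin{aligned}
D(c\nabla w)\cdot D\nabla w&=\frac{c(x+he)+c(x)}2|D\nabla w|^2+\frac{1-c_1}2D\chi\,D(|\nabla w|^2)\\
&\ge c_1|D\nabla w|^2+\frac{\lambda(1-\rho_1)}2D\chi\,D(w^2).
\end{aligned}
$$

Since $D(w^2)=(w(x+he)+w(x))Dw$, we also have

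$$
\Big|\int\eta^2D\chi\,D(w^2)\Big|=\Big|\int\chi\,D^*\big(\eta^2D(w^2)\big)\Big|\le\big\|\nabla\big(\eta^2D(w^2)\big)\big\|_{L^1}\le C(1+X).
$$

Hence $c_1X^2\le C(1+X)$, and $X$ is bounded as $h\downarrow0$.

**Step 2: the two phases decouple.** We use the following consequence of the commutator lemma of DiPerna and Lions [25, Section II.1]. Let $b$ be a $W^{1,1}_{\rm loc}$ vector field and let $f\in L^\infty$. If $g:=\operatorname{div}(fb)-f\operatorname{div}b\in L^1_{\rm loc}$, then

$$
\operatorname{div}(\beta(f)b)-\beta(f)\operatorname{div}b=\beta'(f)g\qquad\text{for every }\beta\in C^1(\mathbb R).
$$

This applies to $b=\nabla w$ and $f=\chi$, because $(1-c_1)\operatorname{div}(\chi\nabla w)=-\lambda\rho w-c_1\Delta w\in L^2_{\rm loc}$. For $\beta(s)=3s^2-2s^3$, we have $\beta(\chi)=\chi$ and $\beta'(\chi)=0$. Hence $\operatorname{div}(\chi\nabla w)=\chi\Delta w$, and the eigenvalue equation becomes $-c\Delta w=\lambda\rho w$ a.e. It follows that

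$$
-\operatorname{div}(\chi\nabla w)=\lambda\chi w,\qquad-c_1\operatorname{div}((1-\chi)\nabla w)=\lambda\rho_1(1-\chi)w .
\tag{11}
$$

Both equations can be tested with functions in $H^1_0(\Omega)$. Moreover, $\Delta w\ne0$ a.e., and hence $\nabla w\neq0$ a.e.

**Step 3: contradiction.** Let $t_0$ be the essential infimum of $w$ on $\{\chi=0\}$. Testing the second equation of (11) with $\min\{w,t_0\}$ gives $0=\lambda\rho_1t_0\int(1-\chi)w$. Thus $t_0=0$.

The function $k(t):=\ell+\lambda(1-\rho_1)t^2$ is nondecreasing for $t>0$. By (10), $k(w)\ge(1-c_1)|\nabla w|^2>0$ a.e. on $\{\chi=0\}$. Since $t_0=0$, we conclude that $k(t)>0$ for every $t>0$.

Fix $t>0$, and let $E:=\{\chi=1,\ w>t\}$. By (10), $|\nabla w|^2\ge k(t)$ a.e. on $E$. Testing the first equation of (11) with $(e^{Tw}-e^{Tt})_+$, where $T>0$, gives

$$
Tk(t)\int_Ee^{Tw}\le\lambda\|w\|_{L^\infty}\int_Ee^{Tw}.
$$

For large $T$, this forces $|E|=0$. Since $t>0$ is arbitrary, $\chi=0$ a.e., which contradicts $\gamma>0$. ∎

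For $c_1=1$ and $0<\rho_1<1$, a classical maximizer exists by Cox and McLaughlin [5] (see also [22, Chapter 9]). The case $c_1=\rho_1=1$ is trivial. Together with Theorems 3 and 7, this gives the following classification.

**Corollary 8.** *Suppose that $c_1>0$ or $\rho_1=0$. Problem (1) has a classical maximizer if and only if $\rho_1=0$ or $c_1=1$.*

### 3.4 The limit of a vanishing weak material

A weak material can introduce spurious modes localized in the holes [26]. For example, if $K$ contains a ball $B$, then $\lambda_1(\chi_\omega)\le(c_1/\rho_1)\lambda_B$, which is small when $c_1\ll\rho_1$. The following estimates nevertheless need no relation between $c_1$ and $\rho_1$.

For $\rho_1>0$, the function $\lambda_1$ is an infimum of weak$^*$ continuous functions on $\mathrm{ad}^*_\gamma$, so (1) has a maximizer.

**Theorem 9 (error of the weak material approximation).** *There are constants $C,\varepsilon_0>0$, depending only on $\Omega$ and $\gamma$, with the following property. If $c_1\in[0,1]$ and $0<\rho_1\le\varepsilon_0$, then every maximizer $\theta^*$ of (1) satisfies*

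$$
\Big(1-\frac\gamma{|\Omega|}\Big)\Lambda\rho_1\le\Lambda-\lambda_1(\theta^*)\le C\rho_1,\qquad\|\theta^*-\chi_\omega\|_{L^1(\Omega)}\le C\rho_1^{1/3}.
$$

*Proof.* The first inequality follows from (5). For the second, we construct a competitor by adding a small graded density, which removes the spurious modes. Set

$$
\kappa:=\sqrt{\Lambda(\gamma/2)+1},\qquad\sigma(x):=\exp\Big(2\kappa\big(x_1-\sup_{y\in\Omega}y_1\big)\Big),\qquad\sigma_0:=\inf_\Omega\sigma>0 .
$$

For $v\in H^1_0(\Omega)$ and $z:=\sqrt\sigma\,v$, we have

$$
\int\sigma|\nabla v|^2=\int|\nabla z|^2+\kappa^2\int z^2\ge\kappa^2\int\sigma v^2 .
\tag{12}
$$

Let $t:=\rho_1\Lambda(\gamma/2)/\sigma_0$ and $\gamma':=(\gamma-t\int\sigma)/(1-t)$. If $\varepsilon_0\le1/2$ is small, then $t<1$, $\gamma/2<\gamma'<|\Omega|$, and $|\gamma'-\gamma|\le C\rho_1$. The design

$$
\theta:=(1-t)\chi_{\omega_{\gamma'}}+t\sigma
$$

belongs to $\mathrm{ad}^*_\gamma$.

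Put $\Lambda':=\Lambda(\gamma')\le\Lambda(\gamma/2)$. We have $c(\theta)\ge\theta$ and $\rho(\theta)\le\theta+\rho_1$. By Proposition 2 for the volume $\gamma'$ and by (12), every $v\in H^1_0(\Omega)$ satisfies

$$
\int c(\theta)|\nabla v|^2\ge\Lambda'\int\theta v^2+t(\kappa^2-\Lambda')\int\sigma v^2\ge\Lambda'\int(\theta+\rho_1)v^2\ge\Lambda'\int\rho(\theta)v^2 .
$$

Hence $\lambda_1(\theta^*)\ge\Lambda'\ge\Lambda-C\rho_1$, by the third part of Proposition 1. The $L^1$ estimate now follows from (6). ∎

## 4 Conclusion

We solved the maximization problem for the first eigenvalue of a membrane with genuine holes. Although the relaxed problem admits every density, its unique maximizer is a classical design given by an obstacle problem. Gray-scale appears as soon as the holes are filled with a softer material that has mass. In a convex domain, the maximizer is also the only smooth stationary shape. These results provide exactly characterized $0$-$1$ benchmarks on arbitrary design domains, complementing the benchmarks proposed in [3].

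Several questions remain. We have not classified the stationary shapes in nonconvex domains, and we do not claim that the rate $\rho_1^{1/3}$ in Theorem 9 is optimal. Corollary 8 leaves out a phase with mass but no stiffness. Finally, our proof does not extend directly to elasticity, because a displacement of constant length can have nonzero strain, so the contact set can store energy.

## References

[1] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.

[2] S. Cox, R. Lipton, Extremal eigenvalue problems for two-phase conductors, Arch. Ration. Mech. Anal. 136 (1996).

[3] A. Nishioka, Pseudo-concave optimization of the first eigenvalue of elliptic operators with application to topology optimization by homogenization, arXiv:2503.02391.

[4] M. G. Krein, On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability, Amer. Math. Soc. Transl. (2) 1 (1955).

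[5] S. J. Cox, J. R. McLaughlin, Extremal eigenvalue problems for composite membranes, I, II, Appl. Math. Optim. 22 (1990).

[6] J. Casado-Díaz, The maximization of the first eigenvalue for a two-phase material, Appl. Math. Optim. 86 (2022).

[7] L. E. Payne, H. F. Weinberger, Some isoperimetric inequalities for membrane frequencies and torsional rigidity, J. Math. Anal. Appl. 2 (1961).

[8] T. V. Anoop, K. Ashok Kumar, On reverse Faber–Krahn inequalities, J. Math. Anal. Appl. 485 (2020).

[9] G. Paoli, G. Piscitelli, L. Trani, Sharp estimates for the first $p$-Laplacian eigenvalue and for the $p$-torsional rigidity on convex sets with holes, ESAIM Control Optim. Calc. Var. 26 (2020).

[10] T. V. Anoop, V. Bobkov, P. Drábek, Reverse Faber–Krahn and Szegő–Weinberger type inequalities for annular domains under Robin–Neumann boundary conditions, arXiv:2309.15558.

[11] T. V. Anoop, V. Bobkov, M. Ghosh, O. Pochinka, On the Hersch–Weinberger inequality in higher dimensions, arXiv:2605.25182.

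[12] D. Bucur, A. Henrot, Maximization of the second non-trivial Neumann eigenvalue, Acta Math. 222 (2019).

[13] D. Bucur, E. Martinet, E. Oudet, Maximization of Neumann eigenvalues, arXiv:2204.11472.

[14] L. Boccardo, F. Murat, Increase of power leads to bilateral problems, in *Composite Media and Homogenization Theory*, World Scientific, 1995.

[15] E. N. Dancer, Y. Du, On a free boundary problem arising from population biology, Indiana Univ. Math. J. 52 (2003).

[16] H. F. Weinberger, An isoperimetric inequality for the $N$-dimensional free membrane problem, J. Rational Mech. Anal. 5 (1956).

[17] R. Benguria, H. Brezis, E. H. Lieb, The Thomas–Fermi–von Weizsäcker theory of atoms and molecules, Comm. Math. Phys. 79 (1981).

[18] L. A. Caffarelli, The regularity of free boundaries in higher dimensions, Acta Math. 139 (1977).

[19] L. A. Caffarelli, The obstacle problem revisited, J. Fourier Anal. Appl. 4 (1998).

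[20] D. Kinderlehrer, L. Nirenberg, Regularity in free boundary problems, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 4 (1977).

[21] G. Allaire, F. Jouve, A.-M. Toader, Structural optimization using sensitivity analysis and a level-set method, J. Comput. Phys. 194 (2004).

[22] A. Henrot, *Extremum Problems for Eigenvalues of Elliptic Operators*, Birkhäuser, 2006.

[23] O. Alvarez, J.-M. Lasry, P.-L. Lions, Convex viscosity solutions and state constraints, J. Math. Pures Appl. 76 (1997).

[24] P.-L. Lions, Two geometrical properties of solutions of semilinear problems, Applicable Anal. 12 (1981).

[25] R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989).

[26] N. L. Pedersen, Maximization of eigenvalues using topology optimization, Struct. Multidiscip. Optim. 20 (2000).
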